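# Entropy and emergent geometry of tailored directed graph ensembles with feed-forward loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the entropy of ensembles of directed graphs with bounded degrees in which the degrees, the degree-degree correlations and a lower bound on the number of feed-forward loops are prescribed. Let $d\ge3$ be the largest degree. We assume that all degree classes are macroscopic, and that there are enough arcs among nodes of in- and out-degree $d$ to carry the loops. For regular digraphs this covers every loop density below the maximum. We obtain an explicit formula for the entropy per node, with an error that vanishes as a power of the size $N$. We also prove that typical graphs acquire a geometry. The loops condense into one-dimensional lattices, which are exact up to distances that grow as a power of $N$, and the rest of the graph is locally tree-like. For $d\le12$ the lattice is the directed ring lattice. In general it depends on the divisors of $2d+1$.

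## 1. Introduction

Tailored random graph ensembles tell us which features of an observed network follow from a given list of its statistics. Roberts, Coolen and Schlitt [1] calculated the entropy of directed ensembles with prescribed degree distributions and degree-degree correlations, and named short loops as the next observables to be included. In gene regulation networks the most prominent of these is the feed-forward loop [2]. The graphs of [1] are locally tree-like, as are those for which the entropy of Bordenave and Caputo [3] is finite. Loops can be planted by hand [4], but this does not tell us what an unbiased graph with many loops looks like.

That question has been studied mainly for nondirected graphs. Simulations and heuristic calculations indicate that graphs with fixed degrees and many triangles shatter into cliques [5]. Krioukov [6] argued that sufficiently homogeneous clustering implies geometry, and geometric phases have been seen numerically in ensembles with specially designed Hamiltonians [7, 8]. The closest rigorous work is that of van der Hoorn, Lippner and Mossel [9], who asked whether local triangle constraints can induce global geometric behaviour. For regular nondirected graphs they calculated the entropy to order $N\log N$, and found no geometry: almost all triangles lie in isolated cliques.

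We show that for directed graphs the answer is positive. Take a uniformly random digraph with all in- and out-degrees equal to $d\ge3$, and with at least a fraction $c\in(0,1)$ of the largest possible number of feed-forward loops. Then a fraction $c+o(1)$ of its nodes lie in one-dimensional lattices of polynomial length. For $d\le12$ the lattice is the one in which node $i$ points to $i+1,\dots,i+d$. This is the directed form of the lattice that Watts and Strogatz [10] took as their starting point; here it arises from entropy maximisation alone.

Our main result, theorem 2, proves this for ensembles with prescribed degree correlations, and gives their entropy with an error that is a power smaller than $N$. It requires degrees at most $d$, macroscopic degree classes, and enough arcs inside the class $(d,d)$. On the way we obtain an upper bound for all bounded degree sequences with macroscopic classes (theorem 1). It is sharp to order $N\log N$, at all loop densities below the maximum, when in- and out-degrees agree at each node.

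Revealing a graph in a random order, and paying only for arcs that close no short cycle, is the method of [9]. Related ideas underlie combinatorial cost [11]. The estimate of [9] is not sharp for lattices, and our main new tool is an inequality that is (proposition 1). Lemma 4 is a regular, infinite counterpart of the round decomposition of locally semicomplete digraphs [12]; we prove it directly.

We use the following conventions. Graphs are directed, without self-loops or parallel arcs. Reciprocated arcs are allowed, and a graph without them is *oriented*. Adjacency, paths, cycles, distances and components ignore directions unless stated otherwise, and a reciprocated pair counts as a cycle. Balls are rooted induced subgraphs. A *feed-forward loop*, or simply *loop*, is a set of three nodes inducing exactly the arcs $u\to v$, $v\to w$, $u\to w$. We fix $d\ge3$ and $\varepsilon>0$, and put $\Delta=\binom d2$. Constants $C$ depend only on $d$ and $\varepsilon$, and may change between occurrences.

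## 2. Directed graphs with controlled degrees and loop numbers

### 2.1. Definition of the problem

We prescribe degree pairs $\vec k_i=(k_i^{\rm in},k_i^{\rm out})\in\{0,\dots,d\}^2$ for $N$ labelled nodes, with $M=\sum_ik_i^{\rm in}=\sum_ik_i^{\rm out}$. Throughout, we assume that every pair that occurs is carried by at least $\varepsilon N$ nodes. Let $\mathcal G(T)$ be the set of graphs with these degrees and at least $T$ loops. The maximum entropy ensemble is uniform on this set, and we want to find $\log|\mathcal G(T)|$.

### 2.2. Entropy evaluation

The *loop graph* of $G$ is the union of the loops of $G$. It is oriented, and it has the same loops as $G$.

Let $H$ be any oriented graph with in- and out-degrees at most $d$. Write $E(H)$ and $T(H)$ for its numbers of arcs and loops. Let $k_w$ be the in-degree of $w$, and $e_w$ the number of adjacent pairs among its in-neighbours. Then $T(H)=\sum_we_w$.

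Fix an integer $\ell\ge d$, depending only on $d$, and order the nodes. Call two earlier neighbours of $v$ linked if they are joined by a path of length at most $\ell$ through nodes earlier than $v$. The equivalence classes generated by this relation are the *bundles* of $v$. Let $F$ be the total number of bundles, and $\langle F\rangle$ its average over all orders.

If we choose for each bundle of each node $v$ one arc between $v$ and that bundle, we obtain $F$ *representatives*. These contain no cycle of length at most $\ell$, since the latest node of such a cycle would have two representatives for one bundle.

**Lemma 1.** *At most $C^mm^{f+1}$ oriented graphs on $m$ labelled nodes have degrees at most $d$ and $\langle F\rangle\le f$.*

*Proof.* First count the graphs with $F\le f+1$ in the natural order, adding one node at a time. For the new node we record the sizes of its bundles and the directions of its arcs, in a bounded number of ways. A bundle is then specified by the label of one member, and by short paths leading from listed members to the others. These paths lie in the graph already built, so they too have a bounded number of choices. This gives at most $C^mm^{f+1}$ graphs.

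We may assume $0\le f\le dm$. By Markov's inequality, a graph with $\langle F\rangle\le f$ has $F\le f+1$ for at least a fraction $1/(dm+1)$ of its relabellings. The factor $dm+1$ is absorbed in $C^m$. ∎

A *source triangle* is a directed 3-cycle whose nodes all have in-degree one. The following inequality is proved in appendix A.

**Proposition 1.** *There is $\gamma_0=\gamma_0(d)>0$ such that every oriented graph with degrees at most $d$ satisfies*

$$
\langle F\rangle\le E(H)-\sum_{w:\,k_w>0}\frac{2e_w}{k_w}-\gamma_0\,\#\Big\{w:0<e_w<\binom{k_w}2\Big\}-\#\{\text{source triangles}\}.\tag{2.1}
$$

So a loop ending in a node of in-degree $k$ costs at least $(2/k)\log N$ in entropy.

### 2.3. Final expression for the leading order

Define

$$
\Phi(T)=\min\Big\{\sum_{i:\,k_i^{\rm in}\ge2}x_i(k_i^{\rm in}-1):\ 0\le x_i\le1,\ \sum_ix_i\binom{k_i^{\rm in}}2\ge T\Big\},
$$

with $x_i=0$ when $k_i^{\rm in}<2$. The minimum is found by filling nodes in order of decreasing in-degree.

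**Theorem 1.** *If $0\le T\le\sum_i\binom{k_i^{\rm in}}2-\varepsilon N$, then*

$$
\log|\mathcal G(T)|\le[M-\Phi(T)]\log N+O(N).
$$

*Equality holds if some minimiser $x$ is supported on nodes with $k_i^{\rm out}\ge k_i^{\rm in}$.*

*Proof.* Let $H$ be the loop graph, and put $x_i=e_i/\binom{k_i^{\rm in}}2$ for $k_i^{\rm in}\ge2$. Then (2.1) gives $\langle F\rangle\le E(H)-\Phi(T)$. We count the graphs $H$ with each value of $E(H)$ by lemma 1. The remaining arcs can be placed in at most $N^{M-E(H)}$ ways.

For the converse, choose $n_k=\sum_{i:\,k_i^{\rm in}=k}x_i+O(1)$ nodes of in-degree $k$ and out-degree at least $k$. We round up, so that $n_k$ is zero or exceeds $2k$. Arrange these nodes on a circle, with each pointing to the next $k$. This can be done in $N^{n_k}e^{O(N)}$ ways, uses $kn_k$ arcs, and creates $\binom k2n_k$ loops.

There remain $M'\ge N/C$ arcs, none of which ends on a circle. By appendix C they can be placed in $N^{M'}e^{O(N)}$ ways. ∎

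## 3. Directed graphs with controlled degrees, degree correlations and loop numbers

### 3.1. Definition of the problem

Let $N_{\vec k}=Np(\vec k)$ be the number of nodes in class $\vec k$, and let $\bar k=M/N$. We now also prescribe the number $M_{\vec k\vec k'}=MW(\vec k,\vec k')$ of arcs from class $\vec k'$ to class $\vec k$. The marginals of $W$ must be $W_1=k^{\rm in}p/\bar k$ and $W_2=k^{\rm out}p/\bar k$.

Let $\mathcal G(W,T)$ be the set of graphs with these data and at least $T\ge1$ loops. Its entropy per node is $S=N^{-1}\log|\mathcal G(W,T)|$. Write $*$ for the class $(d,d)$, and put

$$
c=\frac{T}{\Delta N},\qquad p_*=\frac{N_*}N,\qquad w_*=\frac{M_{**}}{dN}\le p_*,\qquad n=\lceil T/\Delta\rceil .
$$

We assume that

$$
c\le w_*-\varepsilon.\tag{3.1}
$$

For regular digraphs $p_*=w_*=1$, and $\Delta N$ is the largest possible number of loops.

Next we define the lattices. Let $2d+1=q(2r+1)$ with $r\ge1$. A *$q$-filament* has layers $A_i$, $i\in\mathbb Z$, each of which is a regular tournament on $q$ nodes. It contains all arcs from $A_i$ to $A_j$ for $0<j-i\le r$, and no others between layers. All its degrees equal $d$, and each node is the end of $\Delta$ loops. For $q=1$ this is the lattice $i\to i+1,\dots,i+d$.

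Let $R_q$ be the number of labelled regular tournaments on $q$ nodes, and define

$$
s_d=\max_{q\mid 2d+1,\ q<2d+1}\ \frac1q\log\frac{R_q}{q!}.\tag{3.2}
$$

We call $q$ *optimal* if it attains this maximum.

### 3.2. Entropy evaluation

**Completions.** For $0\le j\le(w_*-\varepsilon/2)N$, define *reduced data* $N^{(j)}_{\vec k}$, $M^{(j)}_{\vec k\vec k'}$ by lowering $N_*$ by $j$ and $M_{**}$ by $dj$. Put

$$
Z(j)=\prod_{\vec k}\frac{(k^{\rm in}N^{(j)}_{\vec k})!\,(k^{\rm out}N^{(j)}_{\vec k})!}{(k^{\rm in}!\,k^{\rm out}!)^{N^{(j)}_{\vec k}}}\ \prod_{\vec k,\vec k'}\frac1{M^{(j)}_{\vec k\vec k'}!},\qquad
\Omega(j)=\frac{N_*!}{(N_*-j)!}\,e^{s_dj}Z(j).
$$

In this range $N_*-j$ and $M_{**}-dj$ are of order $N$, so

$$
C^{-1}N^{1-d}\le\Omega(j+1)/\Omega(j)\le CN^{1-d}.\tag{3.3}
$$

The next lemma is proved in appendix C.

**Lemma 2.** *(a) The number of graphs with the reduced data lies between $N^{-C}Z(j)$ and $Z(j)$.*

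*(b) Suppose that a set $P$ of arcs contains all $2d$ arcs at each of $j$ nodes of class $*$, and that the neighbours of these nodes are of class $*$. Then at most $Z(j)(C/N)^{|P|-dj}$ graphs with the original data contain $P$.*

**Lower bound.** Take an optimal $q$, and a multiple $j$ of $q$ with $\max(n,8dq)\le j\le n+C$. Build a cyclically closed $q$-filament on $j$ nodes of class $*$. The number of ways to do so is

$$
\frac qj\,\frac{N_*!}{(N_*-j)!}\Big(\frac{R_q}{q!}\Big)^{j/q}.
$$

Complete the graph using lemma 2(a). The result has at least $T$ loops, and each graph is obtained at most $N$ times. By (3.3),

$$
|\mathcal G(W,T)|\ge N^{-C}\Omega(n).\tag{3.4}
$$

**Defects.** Let $H$ be the loop graph of a member of $\mathcal G(W,T)$, with isolated nodes discarded. A node is *perfect* if its in-neighbours and its out-neighbours each form a tournament on $d$ nodes. A node $w$ is a *defect* if $0<e_w<\Delta$ or $w$ lies in a source triangle, or if one of these holds after all arcs are reversed. Appendix B proves two rigidity statements.

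**Lemma 3.** *A node of $H$ with no defect within distance two is perfect.*

**Lemma 4.** *An infinite connected oriented graph whose nodes are all perfect is a filament.*

Call a node *smooth* if its ball of radius four in $H$ is isomorphic to a ball in a filament. There is a constant $\rho_0$ with the following property:

> A node with no defect within distance $\rho_0$ is smooth, or lies in a component of bounded size whose nodes are all perfect.

Indeed, otherwise lemma 3 would give non-smooth roots surrounded by perfect nodes up to arbitrarily large distances, in arbitrarily large components. As degrees are bounded, a subsequence of these rooted graphs would converge locally to a counterexample to lemma 4.

**Shortening the filaments.** In a filament, the layers are the classes of nodes with the same closed neighbourhood. So each smooth node has a well-defined layer, with a successor and a predecessor. The smooth layers form maximal linear or cyclic sequences, which we call *stretches*. The value of $q$ is constant along a stretch, and a cyclic stretch is a whole component.

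In each stretch with more than $8d$ layers, keep only the first $4d$ and the last $4d$. For a cyclic stretch we start anywhere. Close the gap by joining layers that are now at most $r$ apart. Let $H'$ be the resulting oriented graph, $m\ge1$ its number of nodes, and $n_0$ the number of nodes removed.

The kept layers are still perfect, and the neighbourhoods of defects are unchanged. Hence

$$
E(H)=E(H')+dn_0,\qquad T(H)=T(H')+\Delta n_0.\tag{3.5}
$$

Every linear stretch ends next to a non-smooth node, and every cyclic stretch has become a perfect component of bounded size. Therefore $m$ is at most a constant times the total number of defects and bounded perfect components in $H'$. We take $\ell$ larger than the size of these components.

We now compare $\langle F\rangle$ with $E-2T/d$, one component of $H'$ at a time.

- A bounded perfect component on $V$ nodes has $E-2T/d=V$. Its representatives form a forest, so $F\le V-1$.
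- To the other components we apply (2.1). A node with $0<e_w<\Delta$ either has $e_w<\binom{k_w}2$, or has $k_w<d$ and hence $2e_w/k_w-2e_w/d\ge2/d^2$. In both cases it lowers the bound by a positive constant, as does a source triangle.

Since $F$ does not depend on directions, we may also apply this argument to the reversed graph, and average. This gives a constant $\gamma=\gamma(d)\in(0,1)$ with

$$
0\le\langle F(H')\rangle\le f:=E(H')-\frac2dT(H')-\gamma m.\tag{3.6}
$$

**Upper bound.** Fix $m$, $n_0$, $E(H')$ and $T(H')$. We reconstruct $G$ in four stages.

1. By lemma 1, the labelled graph $H'$ can be chosen in at most $\binom NmC^mm^{f+1}\le(CN/m)^mN^{f+1}$ ways.
2. We mark the $r$ layers on either side of each closed gap, and give the number of nodes removed there. This has at most $C^m\binom{N+m}m\le(CN/m)^m$ choices.
3. The removed nodes are of class $*$. Their labels and tournaments have at most $e^{s_dn_0}N_*!/(N_*-n_0)!$ choices.
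4. Put $j=\min(n,n_0)$. By lemma 2(b) and (3.5), $H$ has at most $Z(j)(C/N)^{E(H')+d(n_0-j)}$ completions.

By (3.3), the last two stages together contribute at most

$$
\Omega(n)\,C^{m+|n_0-n|}\,N^{-E(H')-(d-1)(n_0-n)}.
$$

Let $X=T(H)-T\ge0$ be the surplus of loops. From (3.5) we have $|n_0-n|\le X+m+1$, and

$$
\frac2dT(H')+(d-1)(n_0-n)=\frac2d\big[T(H)-\Delta n\big]\ge\frac2dX-(d-1).
$$

We insert (3.6) and put $\eta=\gamma/4$. The number of graphs with the fixed parameters is then at most

$$
CN^d\,\Omega(n)\,\Big(\frac{CN^{1-2\eta}}m\Big)^{2m}\big(CN^{-2/d}\big)^X.\tag{3.7}
$$

### 3.3. Final analytical expression and typical graphs

With $\pi(k)=e^{-\bar k}\bar k^k/k!$, define

$$
S[p,W]=\bar k\Big[\log\frac N{\bar k}+1\Big]+\sum_{\vec k}p(\vec k)\log\big[\pi(k^{\rm in})\pi(k^{\rm out})\big]-\bar k\sum_{\vec k,\vec k'}W(\vec k,\vec k')\log\frac{W(\vec k,\vec k')}{W_1(\vec k)W_2(\vec k')}.
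$$

This is the entropy of [1] for a fixed degree sequence, without a loop constraint. With $\Lambda(x)=\int_{x-c}^x\log y\,{\rm d}y$, define the *loop complexity*

$$
\mathcal C_{\rm loop}=(d-1)c\log N+(2d-1)\Lambda(p_*)-d\Lambda(w_*)-c\Big[s_d+\log\frac{(d!)^2}{d^d}\Big].\tag{3.8}
$$

**Theorem 2.** *For every $d\ge3$ there is $\eta>0$ with the following properties. Suppose that all in- and out-degrees are at most $d$, that every non-empty class has at least $\varepsilon N$ nodes, and that (3.1) holds.*

*(i) The entropy per node is*

$$
S=S[p,W]-\mathcal C_{\rm loop}+O(N^{-\eta}).
$$

*(ii) With probability tending to one, a uniformly random member of $\mathcal G(W,T)$ has a set of $cN+O(N^{1-\eta})$ nodes whose balls of radius $N^\eta$ are isomorphic to balls in $q$-filaments with optimal $q$. For each fixed $\rho$, with probability tending to one, the balls of radius $\rho$ around all but $O_\rho(N^{1-\eta})$ of the other nodes are trees.*

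*Proof.* The factor $(CN^{1-2\eta}/m)^{2m}$ in (3.7) is at most $\exp(CN^{1-2\eta})$ for all $m$. There are only polynomially many parameter values. Together with (3.4), this gives

$$
\log|\mathcal G(W,T)|=\log\Omega(n)+O(N^{1-2\eta}).
$$

Stirling's formula gives $\log Z(0)=NS[p,W]+O(\log N)$. Moreover,

$$
\frac{\Omega(n)}{Z(0)}=\frac{N_*!}{(N_*-n)!}\,e^{s_dn}(d!)^{2n}\Big[\frac{(dN_*-dn)!}{(dN_*)!}\Big]^2\frac{M_{**}!}{(M_{**}-dn)!},
$$

whose logarithm is $-N\mathcal C_{\rm loop}+O(\log N)$. This proves (i).

Comparing (3.7) with (3.4) shows that, with probability tending to one, $m$ and $X$ are $O(N^{1-2\eta})$. Hence $n_0=cN+O(N^{1-2\eta})$. Each removed node with non-optimal $q$ lowers the count in stage 3 by a fixed factor. So there are only $O(N^{1-2\eta})$ such nodes.

The removed nodes form at most $m$ runs of consecutive layers. They have full degree in $H$, so they have no other arcs in $G$. At most $CmN^\eta=O(N^{1-\eta})$ of them lie within distance $N^\eta+1$ of an end of their run. The rest, if $q$ is optimal, have the required balls.

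Finally, suppose that $G$ has $h$ disjoint cycles of length at most $2\rho+1$ that avoid $H$. Add these to $P$ in stage 4. For given lengths with sum $L$, they can be listed in at most $(2N)^L$ ways, and they contribute a factor $(C/N)^L$. So (3.7) acquires a factor $C_\rho^h/h!$. With probability tending to one, a maximal such family therefore has $h=O_\rho(N^{1-2\eta})$.

A node outside $H$ whose $\rho$-ball is not a tree lies within distance $\rho$ of this family or of a node of $H'$. There are $O_\rho(h+m)$ such nodes. ∎

## 4. Special cases and comparisons

### 4.1. Simple special cases

For regular digraphs and any $0<c<1$, theorem 2 gives

$$
S=[d-(d-1)c](\log N-1)+(1-c)\Big[(d-1)\log(1-c)+\log\frac{d^d}{(d!)^2}\Big]+cs_d+O(N^{-\eta}).
$$

As $c\to0$ we recover the formula of [1]. As $c\to1$ the main terms become $\log N-1+s_d$, the entropy of a single closed filament.

The first values of $R_q$ are $1,\ 2,\ 24,\ 2640,\ 3230080$ for $q=1,3,5,7,9$ [13]. Thus $R_q<q!$ for $q=3,5,7$. If $d\le12$, or if $2d+1$ is prime, then $s_d=0$ and the only optimal filament is the plain ring lattice. At $d=13$ the optimum is $q=9$, with $s_{13}\approx0.243$. Typical graphs then contain chains of nine-node tournaments.

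The equality condition in theorem 1 always holds if $k_i^{\rm in}=k_i^{\rm out}$ for all $i$. It also holds at small loop densities for independent in- and out-degrees, after reversing all arcs if the largest in-degree exceeds the largest out-degree.

### 4.2. Comparison of nondirected and directed graphs

In the table, $c$ is the number of triangles or loops as a fraction of its maximum.

| | nondirected, $d$-regular [9] | directed, $(d,d)$-regular, $d\ge3$ |
|---|---|---|
| leading term of $S/\log N$ | $\frac d2\big(1-c\frac{d-1}{d+1}\big)$ | $d-(d-1)c$ |
| cost per triangle or loop | $\frac3{d+1}\log N$ | $\frac2d\log N$ |
| typical carrier | cliques on $d+1$ nodes | filaments of polynomial length |

The directed analogue of a clique is a transitive tournament on $d+1$ nodes. It costs $\frac3{d+1}\log N$ per loop, which exceeds the cost in a filament exactly when $d>2$. A closed piece of filament pays an extra $\log N$ for closing up. The cheapest carriers of loops are therefore infinite, and this is why geometry appears.

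## 5. Discussion

Under condition (3.1), we have added a loop complexity to the degree and wiring complexities of [1]. Like them, it is an explicit function of measurable quantities. Unlike them, it grows as $\log N$.

The result also has a consequence for null models. In the range covered by theorem 2, imposing the number of feed-forward loops does not spread them through a small-world network. For large $N$ it produces a macroscopic one-dimensional phase, which the investigator may not have intended to impose.

Several questions remain open. Our exponent $\eta$ is very small, and we have not determined the true length scale of the filaments. Beyond the range (3.1) we have only theorem 1, and we have not treated unbounded degrees. It would also be interesting to know whether a single motif count can produce lattices of dimension two or more in regular graphs.

## Appendix A. Proof of proposition 1

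Order the nodes uniformly at random. If $k_w>0$, let $z(w)$ be the earliest in-neighbour of $w$, and call the arc $z(w)\to w$ a *pointer*. Call an arc $v\to w$ *exposed* if $z(w)$ is not adjacent to $v$. In particular, pointers are exposed. Since $z(w)$ is uniform among the in-neighbours of $w$,

$$
\langle\#\text{exposed}\rangle=E(H)-\sum_{w:\,k_w>0}2e_w/k_w.\tag{A.1}
$$

### A.1. Choice of representatives

Let $B$ be a bundle of $v$. There are three cases.

(a) $B$ contains an in-neighbour of $v$. Take the earliest one, $u$, and represent $B$ by $u\to v$. This arc is exposed, since otherwise $z(v)$ would be an earlier in-neighbour in $B$.

(b) $B$ consists of out-neighbours of $v$, and some arc from $v$ to $B$ is exposed. Choose that arc.

(c) Otherwise we call $B$ a *trap*, with *owner* $v$. For $w\in B$, the node $z(w)$ is earlier than $v$, and is adjacent to both $v$ and $w$. Hence $z(B)\subseteq B$.

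Call an exposed arc $v\to w$ *wasted* if $v$ is earlier than $w$, and $v$ is adjacent to an in-neighbour of $w$ that is earlier than $v$. A wasted arc is not a pointer. By (a), it is not a representative either.

Go through the traps from the latest owner to the earliest. *Select* a trap if it is disjoint from those already selected, and give it any representative. An unselected trap $B'$, with owner $v'$, meets a selected trap $B$ with a later owner $v$. Choose one such $B$, and represent $B'$ by an arc from $v'$ to $B\cap B'$.

If $v'$ is adjacent to $v$, then $v'\in B$, so this representative lies inside $B$. Otherwise call $B'$ *bad*. Let $Y$ be the number of bad traps.

A selected trap $B$ contains $|B|$ pointers. It contains at most $|B|-1$ representatives, because $|B|\le d\le\ell$. Representatives of traps are not pointers. So the unused pointers in $B$ outnumber the trap representatives inside $B$ by at least one. Since selected traps are disjoint, their unused pointers are at least as numerous as all traps that are not bad.

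Each source triangle contains a further unused pointer. It meets no trap, because a node in a trap has at least two in-neighbours. We conclude that

$$
F\le\#\text{exposed}-\#\text{wasted}+Y-\#\{\text{source triangles}\}.\tag{A.2}
$$

### A.2. Wasted arcs outweigh bad traps

Let $B'$ be bad, with $B$, $v$ and $v'$ as above. The set $B\cap B'$ is non-empty and invariant under $z$, so it contains a cycle of $z$. Choose $w$ on this cycle so that $z(w)$ is its latest node. Then $v$ and $v'$ are non-adjacent in-neighbours of $w$, and the following event occurs:

$$
w\text{ is earlier than }z(w),\qquad z(w)\text{ is adjacent to }v\text{ and }v',\qquad z(z(w))\text{ is earlier than }z(w).\tag{A.3}
$$

Given the order, the triple $(w,\{v,v'\})$ determines $B'$. So $Y$ is at most the number of triples for which (A.3) occurs.

Fix such a triple. Put $k=k_w$, and let $U$ consist of $w$ and its in-neighbours. Let $g\le k-2$ be the number of in-neighbours of $w$ adjacent to both $v$ and $v'$. The first two conditions in (A.3) have probability $g/(k(k+1))$.

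Given the order on $U$, the in-neighbours of $z(w)$ outside $U$ all come after $U$ with probability at least $\beta=2^{-2d-1}$. In that case the third condition fails, because $w$ is not an in-neighbour of $z(w)$. Hence

$$
\Pr[(\mathrm{A.3})]\le(1-\beta)\frac g{k(k+1)}.\tag{A.4}
$$

Let $\delta_v$ be the number of in-neighbours of $w$ adjacent to $v$. Suppose that $v'$ comes first in $U$, and that $v$ precedes $w$ without preceding all those $\delta_v$ nodes. Then $v\to w$ is wasted and $z(w)=v'$. This happens with probability

$$
\frac1{k+1}\Big(\frac12-\frac1{\delta_v+2}\Big)=\frac{\delta_v}{2(k+1)(\delta_v+2)}.
$$

For fixed $v$, these events are disjoint for different $v'$. Let $b(w,\{v,v'\})$ be this probability plus the one with $v$ and $v'$ exchanged. Then $\langle\#\text{wasted}\rangle\ge\sum b$, where the sum is over all triples. Since $\delta_v,\delta_{v'}\ge g$,

$$
b\ge\frac g{(k+1)(g+2)}\ge\frac g{k(k+1)}.
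$$

By (A.4), we obtain $\langle\#\text{wasted}-Y\rangle\ge\beta\sum b$.

If $0<e_w<\binom k2$, some in-neighbour $v$ of $w$ has both a neighbour and a non-neighbour among the other in-neighbours. The corresponding triple has $b\ge1/(6(d+1))$. Together with (A.1) and (A.2), this proves (2.1) with $\gamma_0=\beta/(6(d+1))$. ∎

## Appendix B. Rigidity of the loop graph

### B.1. Proof of lemma 3

Call a node *in-full* if its in-neighbours form a tournament on $d$ nodes, and define *out-full* similarly. A non-defect with two adjacent in-neighbours is in-full, and likewise for out-neighbours.

Let $s$ have no defect within distance two. It lies in a loop. If it is the first or last node of that loop, it is out-full or in-full.

If it is the middle node, then the first node $u$ is out-full. So $s$ is adjacent to $d-1\ge2$ other out-neighbours of $u$, which are mutually adjacent. Either one of them points to $s$, making $s$ in-full, or $s$ points to all of them and is out-full.

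By symmetry, it remains to exclude that $s$ is out-full but has no two adjacent in-neighbours. Let $K$ be its tournament of out-neighbours. Let $A$ be the set of in-neighbours of $s$ that point into $K$.

Each $a\in A$ is out-full. Its other $d-1$ out-neighbours are adjacent to $s$ and cannot point to $s$, so they lie in $K$. Two members of $A$ would share an out-neighbour in $K$. That node would be in-full, making them adjacent. Hence $|A|\le1$.

A node of $K$ is in-full exactly when it has an in-neighbour in $K\cup A$. In that case all its $d-1$ in-neighbours other than $s$ lie in $K\cup A$. If $A$ is empty, all in-degrees within $K$ are therefore $0$ or $d-1$. This is impossible for $d\ge3$.

So $A=\{a\}$. The $d-1$ out-neighbours of $a$ in $K$ have in-degree $d-2$ within $K$. The remaining node $y$ has in-degree $0$ or $d-1$ within $K$. These numbers must sum to $\Delta$, which forces $d=4$ and in-degree $0$ for $y$.

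Thus $y$ points to the other three nodes of $K$. These are in-full, so $y$ is adjacent to $a$, and $s\to y\to a\to s$ is a directed triangle.

Every arc into $s$ lies in a loop, so its tail lies in $A$. Hence $s$ has in-degree one. The node $y$ is also out-full and not in-full, so the same argument applies to $y$, and then to $a$. The triangle is therefore a source triangle, and $s$ is a defect. This is a contradiction. ∎

### B.2. Proof of lemma 4

**Directed cycles.** We first show that the nodes of any directed cycle $Z$ are mutually adjacent. Suppose not, and let $y\notin Z$ be adjacent to $Z$.

If $x\to y$ with $x\in Z$, then $y$ is adjacent to the successor $x^+$ of $x$. Not all of $Z$ can point to $y$. Moving along $Z$, we therefore find an $x$ with $x\to y\to x^+$. The same holds, by symmetry, if $y$ points into $Z$.

Every neighbour of $y$ is then equal or adjacent to $x$ or $x^+$. So $Z$ and its neighbours form a finite component, a contradiction.

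**Layers.** Call nodes with the same closed neighbourhood *twins*, and call the twin classes *layers*. Let $u\to v$, where $u$ and $v$ are not twins. Both have $2d$ neighbours. So $u$ has a neighbour $a\ne v$ not adjacent to $v$, and $v$ has a neighbour $b\ne u$ not adjacent to $u$. Necessarily $a\to u$ and $v\to b$.

If $v$ pointed to a twin of $u$, that twin would be adjacent to $b$, which is impossible. The symmetric statement holds for twins of $v$. So all arcs between two layers have the same direction.

Next, suppose that $u\to v\to w\to u$. Then $a$ is adjacent to $w$. It cannot point to $w$, as it would then be adjacent to $v$. So $a\to u\to v\to w\to a$ is a directed cycle with a non-adjacent pair, which we have excluded. The graph of layers thus has no directed triangle.

It follows that the out-neighbours of a layer are linearly ordered, as are its in-neighbours. Each layer is a regular tournament, because its nodes have the same outside neighbours. Both lists of neighbours are non-empty, since otherwise the layer would be a finite component.

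**Linear order.** Let $A^+$ be the first out-neighbour of the layer $A$. Then $A$ is the last in-neighbour of $A^+$, since a later one would lie between them. By symmetry, $A\mapsto A^+$ is a bijection.

Let $B,B'$ be consecutive out-neighbours of $A$. If $B'\ne B^+$, then $B\to B^+\to B'$. So $B^+$ is adjacent to $A$, and $A\to B^+$ because there is no directed triangle. This contradicts consecutiveness.

We can therefore index the layers as $A_i$, $i\in\mathbb Z$, so that $A_i$ points exactly to $A_{i+1},\dots,A_{i+r_i}$. Similarly, it receives arcs exactly from the preceding $l_i$ layers. With $q_i=|A_i|$,

$$
d=\tfrac12(q_i-1)+q_{i+1}+\dots+q_{i+r_i}.\tag{B.1}
$$

Comparing (B.1) at $i$ and $i+1$ shows that $i+r_i$ is strictly increasing. Hence $r_{i+1}\ge r_i$ and $l_{i+r_i}=r_i$. By symmetry, $l_i$ is non-increasing. So

$$
r_{i+1}=l_{i+1+r_{i+1}}\le l_{i+r_i}=r_i,
$$

and $r_i=r$ is constant.

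Subtracting consecutive equations (B.1) now gives $q_{i+r+1}=(q_i+q_{i+1})/2$. The set of indices at which $q_i$ is maximal is thus closed under subtracting $r$ or $r+1$. These numbers are coprime, so the set contains all sufficiently negative integers. The recursion then makes $q_i=q$ constant, and (B.1) becomes $2d+1=q(2r+1)$. ∎

## Appendix C. Counting completions

Give each node labelled in-stubs and out-stubs. Suppose that class $\vec k$ has $I_{\vec k}$ in-stubs and $O_{\vec k}$ out-stubs. The number of stub matchings with prescribed arc numbers $M_{\vec k\vec k'}$ is

$$
\prod_{\vec k}I_{\vec k}!\,O_{\vec k}!\Big/\prod_{\vec k,\vec k'}M_{\vec k\vec k'}!.
$$

Each graph arises from $\prod_ik_i^{\rm in}!\,k_i^{\rm out}!$ matchings. This gives the upper bound in lemma 2(a).

For the lower bound, note that all non-zero $I_{\vec k}$ and $O_{\vec k}$ are of order $N$. A uniform matching therefore contains one given stub pair with probability $O(1/N)$, and two given pairs with probability $O(1/N^2)$. So at least half of the matchings have at most $C$ self-loops and parallel arcs.

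We remove an offending arc by exchanging its in-stub with another in-stub of the same class. This preserves the data, and only a bounded number of choices create a new offence. Each exchange can be undone in at most $(dN)^2$ ways. Hence a fraction at least $N^{-C}$ of the matchings give graphs, which proves (a).

With all nodes treated as one class, the same argument applies to any bounded degree sequence with $M'\ge N/C$ arcs. It gives $M'!\,e^{O(N)}=N^{M'}e^{O(N)}$ graphs, as used in theorem 1.

For (b), apply the upper bound to the stubs not used by $P$, and compare with $Z(j)$. Put $J=|P|-dj$. Relative to the reduced data, the numbers of in-stubs, of out-stubs and of arcs are each lowered by $J$ in total, and none is raised.

We use $(I-h)!/I!\le(e/I)^h$ for $0\le h\le I$. The in-stub and out-stub factorials then each contribute at most $(C/N)^J$. The arc factorials contribute at most $(dN)^J$, and the node factorials at most $d^{2J}$. The product of these factors is at most $(C/N)^J$. ∎
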